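# Escape from Local Minima in Fractional-Order Stochastic Gradient Descent: A Critical Order for Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional-order stochastic gradient descent (FOSGD) multiplies the learning rate $\mu$ by $(|\theta_t-\theta_{t-1}|+\delta)^{1-\alpha}$. We determine how long it takes to leave a local minimum when $\mu$ and $\delta$ are small. Under Gaussian gradient noise with $\delta=\mu^2$, there is a phase transition at $\alpha=1/2$. At and above this order, the logarithm of the mean exit time is comparable to the depth of the basin divided by the effective step size. Below it, the iterates escape through self-amplifying bursts of steps. We find the exact exponential rate in this phase, in every dimension. It depends on the width and the flow lines of the basin, and not on its depth. For noise tails $\exp(-|z|^q)$ and a sufficiently small offset, the critical order is $1/q$. We also determine the exit exponent when the order is adapted by the Two-Scale Effective Dimension (2SED). Above the critical order, this rule holds the iterates longest at minima enclosed by the highest effective dimension.

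## I. Introduction

In non-convex optimization, a bound on the gradient norm does not say which minimum an algorithm will keep. That depends on the time it needs to leave each basin. For stochastic gradient descent (SGD) with a small step $\eta$ and light-tailed noise, this time is $\exp(\Theta(1/\eta))$, with an exponent set by the barrier to be climbed [6], [7].

FOSGD makes the step size a power of the previous displacement [3], [4]. Partohaghighi, Marcia and Chen [1], [2] proposed lowering its order where the 2SED of [5] is large. Their analysis confines the fractional factor between two constants, so it cannot distinguish FOSGD from SGD. They also point out how hard it is to choose between orders such as $0.5$ and $0.9$. We ask whether the order, and its adaptation, change the way the algorithm leaves a minimum.

Exit times governed by width are known when jumps are built into the noise. This is so for power-law noise [8], [9], and for the one-dimensional Lévy models with Weibull jumps of Imkeller, Pavlyukevich and Wetzel [10], which are the closest earlier work. Large learning rates can also create heavy tails and spikes [11], [12]. Outside optimization, light-tailed processes are known to have additive functionals whose large deviations come from one large excursion [13], [14]. We know of no exit-time result for FOSGD.

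We show that FOSGD obeys a width law with purely Gaussian noise and arbitrarily small steps. Theorem 1 gives the exact rate below the critical order, allowing both the noise and the order to depend on the state. Theorem 2 gives a depth law, up to constant factors, at and above the critical order. Theorem 3 gives the exit exponent for a general 2SED rule. As a consequence, for Gaussian noise and $\alpha<1/2$, FOSGD can match the stationarity guarantee of SGD with step $\eta$ while escaping in time $\exp(\Theta(\eta^{-2\alpha}))$.

The proofs use the last-exit scheme of [6] and a separation of small and large moves as in [10]. The new difficulty is that a large move consists of many dependent steps, whose joint cost must be found with the exact constant.

Section II defines the algorithm, and Section III introduces bursts and their cost. Section IV proves the exit-time theorems. Section V applies them to Gaussian and least-squares noise, and Section VI concludes.

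## II. FOSGD and the 2SED Order

### A. Foundational Definitions

**Definition 1 (2SED Order [1], [5]).** Let $\lambda_i(\theta)$ be the eigenvalues of the normalized Fisher matrix at $\theta\in\mathbb R^d$. For fixed parameters $\zeta,\varepsilon,\xi,\alpha_0,\beta,d_{\max}$, with $\beta>0$, set
$$d_\zeta(\theta)=\zeta d+(1-\zeta)\frac{\sum_i\log\bigl(1+\varepsilon^{-\xi}\lambda_i(\theta)^{1/2}\bigr)}{|\log\varepsilon^{\xi}|},\qquad \alpha(\theta)=\alpha_0-\beta\frac{d_\zeta(\theta)}{d_{\max}}.$$

Our results hold for any Hölder continuous function $\alpha:\mathbb R^d\to[\alpha_-,\alpha_+]\subset(0,1)$, including constants.

**Definition 2 (Fractional Update [1]).** For one layer and a constant learning rate $\mu\in(0,1)$,
$$\theta_{t+1}=\theta_t-h_tg_t,\qquad h_t=\frac{\mu\,(s_t+\delta)^{1-\alpha(\theta_t)}}{\Gamma(2-\alpha(\theta_t))},\qquad s_t=|\theta_t-\theta_{t-1}|. \tag{1}$$
Given the past, $g_t$ has density $\pi(\theta_t,\cdot)$ and mean $\nabla f(\theta_t)$. We take $s_0=0$ and $\delta=\mu^\kappa$ for a fixed $\kappa>0$. Note that $1\le1/\Gamma(2-\alpha)\le2$.

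**Definition 3 (Tail Exponent).** The noise has tail exponent $q\ge1$ on a set $D$ if there is a continuous function $I(\theta,z)$ on $\mathbb R^d\times\mathbb R^d$ with the following properties. It is positive for $z\ne0$, and $I(\theta,\lambda z)=\lambda^qI(\theta,z)$ for $\lambda\ge0$. For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, for all $\theta\in D$ and $z\in\mathbb R^d$,
$$\int e^{(1-\epsilon)I(\theta,y)}\pi(\theta,y)\,dy\le C_\epsilon,\qquad \pi(\theta,z)\ge c_\epsilon e^{-(1+\epsilon)I(\theta,z)}. \tag{2}$$

### B. The Effective Step Size

Define
$$m(\alpha)=\min\{1/\alpha,\ 1+\kappa(1-\alpha)\}.$$
This is a strictly decreasing function with values in $(1,1+\kappa)$. We abbreviate $m(\alpha(\theta))$ to $m(\theta)$.

*Intuition.* Without the offset, (1) gives $s_{t+1}\approx\mu s_t^{1-\alpha}|g_t|$, so typical steps have size $\mu^{1/\alpha}$. The offset imposes the floor $\mu\delta^{1-\alpha}$. The effective step size is therefore $\eta=\mu^m$.

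Climbing a barrier takes about $1/\eta$ unlucky steps and has probability about $\exp(-c\mu^{-m})$. Alternatively, a few consecutive gradients of size $1/\mu$ amplify one another and produce a move of order one. This has probability about $\exp(-c\mu^{-q})$. The two mechanisms should exchange roles at $m=q$.

## III. Bursts and Their Cost

### A. The Escape Cost

The cost of a step $v$ from $\theta$, following a step of length $s$, is
$$\Lambda(\theta,s,v)=I\bigl(\theta,\,-\Gamma(2-\alpha(\theta))\,s^{\alpha(\theta)-1}v\bigr).$$
It decreases in $s$, and (1) gives
$$\mu^qI(\theta_t,g_t)=\Lambda(\theta_t,s_t+\delta,\theta_{t+1}-\theta_t). \tag{3}$$

**Definition 4 (Bursts and Routes).** A *burst* is a sequence $(z_k)_{k\le0}$ with nonzero steps $v_k=z_k-z_{k-1}$ whose lengths, for all sufficiently negative $k$, form a geometric sequence tending to zero as $k\to-\infty$. It goes from $z_{-\infty}=\lim z_k$ to $z_0$. Its length is $\sum|v_k|$ and its cost is
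$$\sum_{k\le0}\Lambda(z_{k-1},|v_{k-1}|,v_k).$$
A *route* is a finite concatenation of bursts and arcs of the flow $\dot z=-\nabla f(z)$. Its cost is the total cost of its bursts.

A *ramp* is a straight burst whose steps double. In a bounded region, summing a geometric series shows that
$$\text{a ramp of length } r\le 2 \text{ costs at most } Cr^{q\alpha_-}. \tag{4}$$

### B. The Burst Constant

For a constant order with $q\alpha<1$, let
$$K_{\alpha,q}=\inf\sum_{k\le0}\frac{l_k^{\,q}}{l_{k-1}^{\,q(1-\alpha)}},$$
where $(l_k)$ ranges over the step lengths of bursts of length one. Multiplying all lengths by $S$ multiplies the sum by $S^{q\alpha}$. The following formula uses the duality between product inequalities and entropy, as in [15].

**Proposition 1 (Entropy Formula).** Let $\mathbb P(Z=j)=\alpha(1-\alpha)^j$ for $j\ge0$, and let $\mathsf H$ denote Shannon entropy. Then
$$\log K_{\alpha,q}=\inf_X\,\bigl[\mathsf H(X-Z)-q\alpha\,\mathsf H(X)\bigr],$$
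where $X$ ranges over finitely supported integer variables independent of $Z$. In particular,
$$(1-q\alpha)\mathsf H(Z)\le\log K_{\alpha,q}\le\mathsf H(Z).$$

*Proof.* Put $p=q\alpha$ and $b_k=l_k^q/l_{k-1}^{q(1-\alpha)}$. Solving this recursion gives $p\log l_k=\mathbb E\log b_{k-Z}$. This correspondence is a bijection of the positive sequences that eventually decay geometrically.

Suppose $\sum l_k=1$. Let $X$ have law $l_k/S_n$ on $\{-n,\dots,0\}$, where $S_n$ is the normalizing sum. Gibbs' inequality gives
$$p\bigl(\log S_n-\mathsf H(X)\bigr)=\mathbb E\log b_{X-Z}\le\log\sum b_k-\mathsf H(X-Z).$$
Letting $n\to\infty$ proves "$\ge$".

Conversely, translate a given $X$ so that its largest value is $0$, and take $b_k=\mathbb P(X-Z=k)$. Then $\sum b_k=1$, so $K_{\alpha,q}(\sum l_k)^p\le1$. Gibbs' inequality gives
$$\log\sum l_k\ge\mathsf H(X)+\mathbb E\log l_X=\mathsf H(X)-\mathsf H(X-Z)/p,$$
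which proves "$\le$". The final bounds follow from $\mathsf H(X-Z)\ge\max\{\mathsf H(X),\mathsf H(Z)\}$ and from the choice $X=0$. ∎

## IV. Exit-Time Analysis for Non-Convex Objectives

### A. Foundational Definitions and Assumptions

**(A1) Objective.** As in [1], $\nabla f$ is $L$-Lipschitz and $|\nabla f|\le G$.

**(A2) Basin.** The set $D$ is bounded and equals the interior of its closure. Every flow line starting in $D$ stays in $D$ and converges to a point $\theta^*\in D$.

**(A3) Tails.** The noise has tail exponent $q$ on $D$. We fix $\sigma_0$ such that $\int e^{|z/\sigma_0|^q}\pi(\theta,z)\,dz\le2$ on $D$.

These assumptions hold throughout. The next one is used only where stated.

**(A4) Regular density.** For $\theta\in D$ and $|a|\le2G$, we have $\pi(\theta,\cdot)\le B$ and $\mathrm{KL}\bigl(\pi(\theta,\cdot+a)\,\|\,\pi(\theta,\cdot)\bigr)\le B|a|^2$.

Start at $\theta_0=\theta^*$ and let $\tau=\min\{t:\theta_t\notin D\}$. The *depth*, *width* and *escape cost* of $D$ are
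$$\Delta=\min_{\partial D}f-f(\theta^*),\qquad w=\operatorname{dist}(\theta^*,\partial D),\qquad V=\inf\{\text{cost of a route from }\theta^*\text{ to }D^c\}.$$
By (A2), $f>f(\theta^*)$ on $D\setminus\{\theta^*\}$. Flow lines starting near $\partial D$ cross a small sphere around $\theta^*$, so $\Delta>0$. For $t<\tau$,
$$\mu^{1+\kappa}\le h_t\le C\mu. \tag{5}$$
Limits are taken as $\mu\to0$, and constants do not depend on $\mu$. We write $\mathbb E_t$ for expectation given the past at time $t$, and set $N=\lceil\mu^{-\kappa-2}\rceil$.

### B. Propositions and Lemmas

**Lemma 1 (The Steps Do Not Stall).** Let $\nu>0$ and $\eta=\mu^\nu$. Let $t'\le t''$ be bounded stopping times. Suppose that, for $t'\le t<t''$, we have $m(\theta_t)\le\nu$ and the conditional density of $g_t$ is at most $B$. Then
$$\mathbb E(t''-t')\le\kappa\log(1/\mu)+\frac{C}{\eta}\,\mathbb E\sum_{t'\le t<t''}h_t,\qquad C=C(\alpha_-,B,d).$$

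*Proof.* Let $r_t=\min\{1,(s_t+\delta)/\eta\}\in[\delta,1]$, and write $\alpha=\alpha(\theta_t)$. If $1+\kappa(1-\alpha)\le\nu$, then $h_t\ge\eta$. Otherwise $1/\alpha\le\nu$, so $\mu\ge\eta^\alpha$ and $h_t\ge\eta r_t^{1-\alpha}$. In both cases $h_t\ge\eta r_t^{1-\alpha_-}$.

Hence $\chi_t=-\log r_t$ satisfies $\chi_{t+1}\le(1-\alpha_-)\chi_t+\log^+(1/|g_t|)$. The last term has conditional mean at most $C_1=C_1(B,d)$. Therefore
$$\mathbb E_t\chi_{t+1}-\chi_t\le-1+(C_1+1)\mathbf 1\{\alpha_-\chi_t\le C_1+1\}\le-1+Ch_t/\eta .$$
Sum this inequality and use $0\le\chi_t\le\kappa\log(1/\mu)$. ∎

**Proposition 2 (Stationarity Guarantee).** Let the order be constant and put $\eta=\mu^m$. Suppose $f$ is bounded below, and that $\pi\le B$ and $\mathbb E_t|g_t|^2\le B$ everywhere. Then, for any $\theta_0$ and $n\ge2\kappa\log(1/\mu)$, we have $\mathbb E\sum_{t<n}h_t\asymp n\eta$ and
$$\frac{\mathbb E\sum_{t<n}h_t|\nabla f(\theta_t)|^2}{\mathbb E\sum_{t<n}h_t}\le C\left(\frac{f(\theta_0)-\inf f}{n\eta}+L\eta\right).$$

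*Proof.* Put $H_t=h_t/\eta$. Since $\mu\le\eta^\alpha$ and $\mu\delta^{1-\alpha}\le\eta$, we have $H_0\le2$ and $H_{t+1}\le2+2(H_t|g_t|)^{1-\alpha}$. Jensen's inequality gives $\mathbb EH_{t+1}^2\le8+8(B\,\mathbb EH_t^2)^{1-\alpha}$, so $\mathbb Eh_t^2\le C\eta^2$. Lemma 1 gives $\mathbb E\sum_{t<n}h_t\ge cn\eta$. It remains to sum the descent inequality
$$\mathbb E_tf(\theta_{t+1})\le f(\theta_t)-h_t|\nabla f(\theta_t)|^2+LBh_t^2/2.\qquad∎$$

This is the usual guarantee for SGD with step $\eta$.

We next separate ordinary steps from amplified ones. Fix $\nu\in[1,q]$ and $\bar\alpha\in(0,1)$ with $m(\bar\alpha)>\nu$. Choose $\nu<\nu'<m(\bar\alpha)$ and put
$$\gamma=1-\bar\alpha,\qquad p=\nu\bar\alpha<1,\qquad \ell=\mu^{\nu'}.$$
If $t<\tau$ and $\alpha(\theta_t)\le\bar\alpha$, then $h_t\le C_0\mu(s_t^\gamma+\delta^\gamma)$. Both $1+\gamma\nu'$ and $1+\gamma\kappa$ exceed $\nu'$. We can therefore fix $R=\mu^{-b}$, with $0<b<1$, so that for small $\mu$
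$$RC_0\mu(\ell^\gamma+\delta^\gamma)\le\gamma\ell. \tag{6}$$

Step $t$ is the move from $\theta_t$ to $\theta_{t+1}$. Call it *slow* if $s_t\le\ell$ and *fast* otherwise. Call it *loud* if $|g_t|>R$. The *slow time* of an interval is the sum of $h_t$ over its slow steps.

**Lemma 2 (Slow and Fast Steps).** Fix $A,T>0$. For each $t_0$ there is an event $\mathcal B_{t_0}$ of probability at most $\exp(-(A-o(1))\mu^{-\nu})$, uniformly in $t_0$, outside which the following holds. Let $[t_0,t_1)$ be any interval with $t_1\le\tau$, with $\alpha(\theta_t)\le\bar\alpha$ throughout, and with slow time at most $T$. On this interval:

(i) $\mu^\nu\sum_{\text{loud}}I(\theta_t,g_t)^{\nu/q}\le A$.

(ii) The fast steps have total length at most $C(s_{t_0}+A^{1/p})+o(1)$. Those of length at most $\rho$ have total length at most $C(s_{t_0}+A\rho^{1-p})+o(1)$.

(iii) $\bigl|\sum_{\text{slow}}h_t(g_t-\nabla f(\theta_t))\bigr|=o(1)$.

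The constant $C$ does not depend on $A$, $T$ or $\rho$.

*Proof.* We first show that (i) implies (ii) deterministically. Let $y_t=s_t\mathbf 1\{s_t>\ell\}$. For loud steps put $a_t=(C_0\mu|g_t|)^{1/\bar\alpha}$ and $b_t=\ell|g_t|$, and otherwise put $a_t=b_t=0$. We claim that
$$y_{t+1}\le\gamma y_t+a_t+b_t. \tag{7}$$
If the step is not loud, (6) gives $s_{t+1}\le\gamma\max\{s_t,\ell\}$, which implies (7). If it is loud, then $s_t^\gamma\le y_t^\gamma+\ell^\gamma$ gives $s_{t+1}\le a_t^{\bar\alpha}y_t^\gamma+b_t$, and Young's inequality gives (7).

By (i), $\sum a_t^p\le CA$ and $\sum b_t\le CA\ell\mu^{-\nu}=o(1)$. Iterating (7),
$$y_t\le\gamma^{t-t_0}s_{t_0}+\sum_{t_0\le j<t}\gamma^{t-1-j}(a_j+b_j).$$
Now use $\sum a_j\le(\sum a_j^p)^{1/p}$, the subadditivity of $\min\{\cdot,\rho\}$, and $\min\{x,\rho\}\le\rho^{1-p}x^p$. Summing over $t_0\le t\le t_1$ gives
$$\sum y_t\le C(s_{t_0}+A^{1/p})+o(1),\qquad \sum\min\{y_t,\rho\}\le C(s_{t_0}+A\rho^{1-p})+o(1).$$
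A fast step has length $s_{t+1}\le y_{t+1}+y_t$, so (ii) follows. There are also at most $O(1/\ell)$ fast steps.

Next we prove (i). By (2), for fixed $\epsilon$, small $\mu$ and $t<\tau$,
$$\mathbb E_t\exp\bigl((1-\epsilon)I(\theta_t,g_t)^{\nu/q}\mathbf 1\{|g_t|>R\}\bigr)\le1+C_{\epsilon/2}e^{-c\epsilon R^q}\le1+1/N .$$
By Markov's inequality, (i) holds on $[t_0,(t_0+N)\wedge\tau)$ except with probability $3\exp(-(1-\epsilon)A\mu^{-\nu})$. In that case every interval in the statement has fewer than $N$ steps. Indeed, its first $N$ steps would contain only $O(1/\ell)$ fast steps and, by (5), at most $T\mu^{-1-\kappa}$ slow steps. Their total is $o(N)$.

Finally, slow steps have $h_t\le\ell$ by (6), and whether a step is slow is known before $g_t$ is drawn. The sum in (iii), stopped when the conditions on the interval would fail, is thus a martingale with $\sum h_t^2\le\ell T$. By (A3), each coordinate of $g_t-\nabla f(\theta_t)$ has conditional log-moment generating function at most $C\lambda^2$ for $|\lambda|\le c$. The exponential maximal inequality shows that, for small $x$, the norm of the martingale ever exceeds $x$ with probability at most $2d\exp(-cx^2/(\ell T))$. For $x=\mu^{(\nu'-\nu)/4}$ this is negligible compared with $\exp(-A\mu^{-\nu})$. ∎

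For upper bounds on $\tau$, fix a speed $\nu>0$. Say that $x$ *leads to $y$ at price $A$* if, for every $\epsilon>0$, there are a neighborhood $U$ of $x$ and an integer $k$ with the following property. For small $\mu$, from every state $(\theta,s)$ with $\theta\in U\cap D$ and $s\le\operatorname{diam}D$, the iterates leave $D$ or come within $\epsilon$ of $y$ in at most $kN$ steps, with probability at least $\exp(-(A+\epsilon)\mu^{-\nu})$. By the strong Markov property, prices add under concatenation.

**Lemma 3 (Steering).**

(a) The start of a flow arc leads to its end at price $0$.

(b) For $\nu=q$, the start of a burst leads to its end at a price equal to its cost.

(c) Assume (A4). Let $\dot\phi=-\nabla f(\phi)+a$ on $[0,T]$, where $a$ is piecewise continuous and $|a|\le2G$. Suppose $m\le\nu$ near the closure of $\{\phi(u):a(u)\ne0\}$. Then $\phi(0)$ leads to $\phi(T)$ at price $C\int_0^T|a|^2$, where $C=C(\alpha_-,B,d)$.

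(d) If every critical point of $f$ in $\overline D$ leads to a point outside $\overline D$ at price $A$, then $\limsup\mu^\nu\log\mathbb E\tau\le A$.

*Proof.* (a) and (c). Let $u_t=\sum_{j<t}h_j$, and keep $\phi$ constant after time $T$. Let $\mathbb Q$ be the law under which $g_t+a(u_t)$ has density $\pi(\theta_t,\cdot)$. Stop when $u_t\ge T$, or $\theta_t\notin D$, or $|\theta_t-\phi(u_t)|\ge\epsilon$. By (5), this takes at most $N$ steps. Under $\mathbb Q$,
$$\theta_t=\theta_0+\sum_{j<t}h_j\bigl(a(u_j)-\nabla f(\theta_j)\bigr)+M_t,$$
where the stopped martingale $M$ has second moment $O(\mu)$ by (5).

Let $S$ be the event that $|\theta_t-\phi(u_t)|<\epsilon$ at the stopping time. Doob's and Gronwall's inequalities give $\mathbb Q(S)\to1$, uniformly over $|\theta_0-\phi(0)|\le\epsilon e^{-L(T+1)}/2$. If $a=0$, then $\mathbb Q=\mathbb P$, which proves (a).

For (c), partition $[0,T]$ into intervals $J$ with $\sum_J|J|\sup_J|a|^2\le\int|a|^2+\epsilon$. Take the intervals and $\epsilon$ small enough that, before stopping, $m(\theta_t)\le\nu$ whenever $u_t$ lies in an interval on which $a\not\equiv0$. By Lemma 1, the expected number of steps in such an interval under $\mathbb Q$ is at most $(C|J|+o(1))\mu^{-\nu}$. The chain rule for relative entropy and (A4) give, for the stopped laws,
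$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\Bigl(\int|a|^2+\epsilon+o(1)\Bigr)\mu^{-\nu}.$$
Conclude with the data-processing bound $\mathbb Q(S)\log(1/\mathbb P(S))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$.

(b) Choose $k_0$ with $|v_{k_0-1}|\le\delta$ and $|k_0|=O(\log(1/\mu))$. Require successive displacements, until exit, to lie within $\mu^{1+\kappa}$ of $v_{k_0},\dots,v_0$. At the step that imitates $v_k$, we then have $s_t+\delta\ge|v_{k-1}|$ and $|\theta_t-z_{k-1}|\le|\theta_0-z_{-\infty}|+o(1)$.

By (5), this step requires $g_t$ to lie in a ball centered at $-v_k/h_t$, with radius between $c\mu^\kappa$ and $1$. Continuity and homogeneity give $I(\theta,z+z')\le(1+\epsilon)I(\theta,z)+C_\epsilon$ for $|z'|\le1$. By (2) and (3), the step therefore has probability at least
$$c_\epsilon\mu^{\kappa d}\exp\bigl(-(1+\epsilon)^2\mu^{-q}\Lambda(\theta_t,|v_{k-1}|,v_k)\bigr).$$
The prefactors multiply to $\exp(-O(\log^2\mu))$. Moreover, $\sum_k\sup_{|\theta-z_{k-1}|\le r}\Lambda(\theta,|v_{k-1}|,v_k)$ tends to the cost of the burst as $r\to0$, because its terms are dominated by $C|v_k|^{q\alpha_-}$. This proves (b).

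(d) The flow from any $x\in\overline D$ stays in $\overline D$ and accumulates at a critical point. By (a), $x$ leads to that point at price $0$, and hence out of $\overline D$ at price $A$. By compactness, there is a $k$ such that exit within $kN$ steps has probability at least $\exp(-(A+\epsilon)\mu^{-\nu})$ from every state. Thus $\mathbb E\tau\le kN\exp((A+\epsilon)\mu^{-\nu})$. ∎

### C. Main Exit-Time Theorems

**Theorem 1 (Escape by Bursts).** If $m>q$ on $\overline D$, then $0<V<\infty$ and
$$\lim_{\mu\to0}\mu^q\log\mathbb E\tau=V .$$
Also $\mu^q\log\tau\to V$ in probability. Given $I$ and $\alpha$, the value $V$ depends on $f$ only through its oriented flow lines.

*Proof.* The last statement is immediate from Definition 4. Take $\nu=q$ and $\bar\alpha=\max_{\overline D}\alpha$.

*Step 1: upper bound.* A ramp shows that $V<\infty$. By (A2) and (4), a nearly optimal route can be extended to end outside $\overline D$ at arbitrarily small extra cost. A short ramp does the same for any critical point on $\partial D$. Parts (a), (b) and (d) of Lemma 3 give
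$$\limsup\mu^q\log\mathbb E\tau\le V. \tag{8}$$
This step does not use $m>q$.

*Step 2: positivity.* Stop a route at its first point outside $D$. A burst step of cost $\Lambda_k$ satisfies
$$|v_k|\le C\Lambda_k^{1/q}|v_{k-1}|^\gamma\le\gamma|v_{k-1}|+C'\Lambda_k^{1/p}.$$
So the bursts have total length at most $C(\text{cost})^{1/p}$. That length is at least $\Delta/G$, because flow arcs do not increase $f$. Hence $V>0$.

*Step 3: the last excursion.* Fix $0<A<V$. By (4), choose $\epsilon<w/4$ so that ramps of length at most $2\epsilon$ near $\overline D$ cost at most $(V-A)/4$. Let $\tau'\le\tau$ be the first time with $\operatorname{dist}(\theta_t,D^c)\le\epsilon$. On the compact set
$$\mathcal S=\{\theta:\operatorname{dist}(\theta,D^c)\ge\epsilon/2,\ |\theta-\theta^*|\ge\epsilon/2\}$$
we have $|\nabla f|^2\ge c_1>0$. With $C$ from Lemma 2, choose $T$ so that
$$c_1(T-1)>G\,(CA^{1/p}+1+\operatorname{diam}D). \tag{9}$$
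Let $t_0<\tau'$ be the last slow step with $|\theta_{t_0}-\theta^*|\le\epsilon$. It exists because step $0$ qualifies. We show that $\mathcal B_{t_0}$ must occur when $\mu$ is small. Suppose it does not, and let $t_1\le\tau'$ be maximal such that $[t_0,t_1)$ has slow time at most $T$.

*Step 4: a route near the excursion.* Fix a small $\rho>0$ and put $\rho'=\rho^{2+2/\alpha_-}$. A *run* is a maximal block of consecutive steps in $[t_0,t_1)$ that are all longer than $\rho'$, with at least one longer than $\rho$.

For small $\mu$, every step of a run is loud, by (5) and $\mu R\to0$. It is also fast, since Lemma 2(i) gives $|g_t|=O(1/\mu)$, so that slow steps have length $O(\ell/\mu)=o(1)$. By Lemma 2(ii), there are $O(1/\rho)$ runs.

Build a route from $\theta_{t_0}$ by the following rules.

- Replace each slow step by a flow arc of duration $h_t$.
- Replace each run by a burst consisting of a ramp with last step of length $\rho'$, followed by the displacements of the run.
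- Omit all other fast steps.

The omitted steps each have length at most $\rho$. By Lemma 2(ii), their total length is $O(\rho^{1-p})+o(1)$. The ramps have total length $O(\rho)$ and, by (4), total cost $O(\rho)$. Let $x_t$ be the point of the route that corresponds to $\theta_t$. Lemma 2(iii) and the discrete Gronwall inequality give, for small $\mu$,
$$|x_t-\theta_t|\le C_{A,T}\,\rho^{1-p},\qquad t_0\le t\le t_1. \tag{10}$$

For a step $v$ of a run, the route pays $\Lambda(x_t,\bar s_t,v)$, where $\bar s_t=\max\{s_t,\rho'\}$. Since $s_t+\delta\le(1+o(1))\bar s_t$, equation (3) gives
$$\Lambda(\theta_t,\bar s_t,v)\le(1+o(1))\,\mu^qI(\theta_t,g_t).$$
Replacing $\theta_t$ by $x_t$ changes the left side by a factor that tends to $1$ uniformly as $\rho\to0$. Indeed, $I$ is continuous and positive on unit vectors. Also $\bar s_t^{\,q(\alpha(x_t)-\alpha(\theta_t))}\to1$, by (10), Hölder continuity, and $|\log\bar s_t|=O(\log(1/\rho))$.

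By Lemma 2(i), for small $\rho$ and then small $\mu$, the route costs at most $A+(V-A)/4$. We may also assume that the bound in (10) is at most $\epsilon/4$, and that the bursts have total length at most $CA^{1/p}+1$.

*Step 5: contradiction.* Suppose $t_1<\tau'$. By the choice of $t_0$, all flow arcs after the first lie in $\mathcal S$. Their total duration is at least $T-1$, so they lower $f$ by at least $c_1(T-1)$. The bursts raise $f$ by at most $G(CA^{1/p}+1)$, and both ends of the route lie in $D$. This contradicts (9).

Hence $t_1=\tau'$. The route starts within $\epsilon$ of $\theta^*$ and ends within $2\epsilon$ of $D^c$. Adding at most two ramps gives a route from $\theta^*$ to $D^c$ of cost less than $V$, which is impossible.

Thus $\mathcal B_{t_0}$ occurs, and a union bound over $t_0<n$ gives
$$\mathbb P(\tau\le n)\le n\exp\bigl(-(A-o(1))\mu^{-q}\bigr).$$
Let $A\uparrow V$. Together with (8) and Markov's inequality, this proves both limits. ∎

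**Corollary 1 (Width Law).** Let the order be constant with $m>q$, and let $I(\theta,z)=I_0|z|^q$. Suppose that $\langle\nabla f(\theta),\theta-\theta^*\rangle\ge0$ for $|\theta-\theta^*|<w$, which is automatic when $d=1$. Then
$$\lim_{\mu\to0}\mu^q\log\mathbb E\tau=I_0\,\Gamma(2-\alpha)^q\,K_{\alpha,q}\,w^{q\alpha}.$$

*Proof.* Flow arcs do not increase $\min\{w,|\theta-\theta^*|\}$. The burst lengths $S_i$ of an escaping route therefore satisfy $\sum S_i\ge w$. Its cost is at least $I_0\Gamma(2-\alpha)^qK_{\alpha,q}\sum S_i^{q\alpha}$, and $\sum S_i^{q\alpha}\ge w^{q\alpha}$ because $q\alpha<1$. Straight bursts to a nearest boundary point approach this bound. ∎

**Theorem 2 (Depth Law).** Assume (A4), and let the order be constant with $m\le q$. Then
$$c\,\Delta\le\liminf_{\mu\to0}\mu^m\log\mathbb E\tau\le\limsup_{\mu\to0}\mu^m\log\mathbb E\tau\le C\Delta,$$
where $c,C>0$ depend only on $\alpha,\kappa,q,\sigma_0,B,G,d$ and $\operatorname{diam}D$.

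*Proof.* *Step 1: upper bound.* Take $y\in D$ near a lowest point of $\partial D$. Follow the flow line of $y$ in reverse, from a point near $\theta^*$ up to $y$. This uses the control $a=2\nabla f(\phi)$, for which $\int|a|^2\le4(f(y)-f(\theta^*))$. Short segments traveled at speed $G$ join this arc to $\theta^*$ and to the exterior of $\overline D$, and add arbitrarily little to $\int|a|^2$. Such segments also handle critical points on $\partial D$. Apply Lemma 3(c) and (d) with $\nu=m$.

*Step 2: moments of the step length.* Put $\eta=\mu^m$, $r_t=s_t/\eta$ and $H_t=h_t/\eta$, so that $r_{t+1}=H_t|g_t|$. Since $q\ge m>1$, we may set $q'=q/(q-1)$. For $t<\tau$, the inequalities $\alpha\le1/m$ and $s_t\le\operatorname{diam}D$ give
$$H_t\le2+Cr_t^{1-1/m}\le C(1+r_t)^{1/q'}.$$
Young's inequality then gives $3\omega r_{t+1}\le\frac12|g_t/\sigma_0|^q+C\omega^{q'}(1+r_t)$ for $\omega>0$. Fix $\omega\le1$ with $C\omega^{q'}\le\omega/2$. By (A3),
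$$\mathbb E_te^{3\omega r_{t+1}}\le Ce^{\omega r_t/2},\qquad \Xi_t:=\mathbb E_t\bigl[r_{t+1}^2e^{3\omega r_{t+1}}\bigr]\le CH_t^2e^{\omega r_t/2}. \tag{11}$$
The first bound and Jensen's inequality give $\sup_t\mathbb E[e^{3\omega r_t};\,t\le\tau]\le C$. Let $\psi(r)=r^2e^{\omega r}$. Treating large and bounded $r_t$ separately in the second bound gives
$$3\Xi_t\le\psi(r_t)+C_2H_t. \tag{12}$$

*Step 3: a supermartingale.* Set $\lambda=\min\{\omega/G,1/C_2\}$ and fix $0<\epsilon<\Delta/2$. Let $\tau'\le\tau$ be the exit time from the compact set $D'=\{\theta\in D:f(\theta)-f(\theta^*)\le\Delta-\epsilon\}$.

Choose a smooth $\varphi$ with $0\le\varphi'\le1$ that is the identity on $[0,\Delta-\epsilon]$ and constant beyond $\Delta-\epsilon/2$. Put $W=\varphi(f-f(\theta^*))$ on $D$, and extend it by that constant outside $D$. Then $|\nabla W|\le G$, and $\nabla W$ has a finite Lipschitz constant $L'$. Define
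$$F_t=e^{\lambda W(\theta_t)/\eta}\bigl(1+\lambda^2|\nabla W(\theta_t)|^2\psi(r_t)\bigr).$$

Suppose $t<\tau'$ and $W(\theta_t)\ge\epsilon$. Then $b=|\nabla f(\theta_t)|$ is bounded away from zero. Write $r=r_{t+1}$ and $X=\lambda(W(\theta_{t+1})-W(\theta_t))/\eta$. For small $\mu$, along the step we have $|\nabla W|\le b+L'\eta r\le be^{\omega r/2}$. Hence
$$|X|\le\min\{\omega r,\ \lambda bre^{\omega r/2}\},\qquad \mathbb E_tX\le-\lambda H_tb^2+\lambda L'\eta\,\Xi_t\le-\lambda H_tb^2+\lambda^2b^2\Xi_t .$$
Using $e^X\le1+X+X^2e^{|X|}$ and (12),
$$e^{-\lambda W(\theta_t)/\eta}\,\mathbb E_tF_{t+1}\le1-\lambda H_tb^2+3\lambda^2b^2\Xi_t\le1+\lambda^2b^2\psi(r_t).$$
Thus $\mathbb E_tF_{t+1}\le F_t$.

If instead $W(\theta_t)<\epsilon$, then (11) gives $\mathbb E_tF_{t+1}\le Ce^{\lambda\epsilon/\eta}e^{\omega r_t/2}$. Summing over $t$, we obtain $\mathbb EF_{n\wedge\tau'}\le Cne^{\lambda\epsilon/\eta}$. Since $F_{\tau'}\ge e^{\lambda(\Delta-\epsilon)/\eta}$,
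$$\mathbb P(\tau\le n)\le Cn\,e^{-\lambda(\Delta-2\epsilon)/\eta}.$$
Letting $\epsilon\to0$ proves the lower bound with $c=\lambda$. ∎

For a variable order, call $U$ a *trap* if it is open, forward invariant under the flow, and satisfies $\theta^*\in U\subset D$. Set
$$m_*=\sup_{U\text{ a trap}}\ \min_{\partial U}m .$$
Small sublevel sets of $f$ in $D$ are traps that shrink to $\theta^*$, so $m_*\ge m(\theta^*)>1$.

**Theorem 3 (Adaptive Order).** Assume (A4), and suppose $f$ has no critical point on $\partial D$. Then
$$\log\mathbb E\tau=\mu^{-\min\{q,\,m_*\}+o(1)}.$$

*Proof.* If $q=1$, Theorem 1 applies, so assume $q>1$.

*Upper bound.* By (8), $\log\mathbb E\tau=O(\mu^{-q})$. Now let $\nu>m_*$ and $O=\{m<\nu\}$, so that $\theta^*\in O$. Let $U$ be the set of points reachable from $\theta^*$ by finitely many flow arcs and segments contained in $O$.

The set $U$ is open, because $O$ is open and flow maps are homeomorphisms. It is forward invariant, and $\partial U$ does not meet $O$. If $U\subset D$, then $U$ would be a trap with $\min_{\partial U}m\ge\nu>m_*$. Hence $U$ meets $D^c$, and by (A2) it meets the exterior of $\overline D$. Travel the segments at speed $G$. Lemma 3(c) and (d) then give $\log\mathbb E\tau=O(\mu^{-\nu})$.

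*Lower bound.* Let $1\le\nu<\min\{q,m_*\}$. Choose a trap $U$ and $\bar\alpha>\max_{\partial U}\alpha$ with $m(\bar\alpha)>\nu$. For small $\epsilon$, the set
$$F=\{\theta\in\overline U:\alpha(\theta)\ge\bar\alpha\}\cup\{\theta:|\theta-\theta^*|\le2\epsilon\}$$
is a compact subset of $U$. Let $F'\subset U$ be a compact neighborhood of $F$.

Since $\theta^*$ is asymptotically stable, there is a $T$ such that all flow lines from $F'$ are within $\epsilon$ of $\theta^*$ after time $T-1$. During $[0,T]$ they stay at distance greater than some $\epsilon_1\in(0,\epsilon)$ from $U^c$. With $C$ from Lemma 2, choose $A>0$ and $0<\epsilon_2<\operatorname{dist}(F,(F')^c)$ so that
$$Ce^{LT}(\epsilon_2+A^{1/p})<\epsilon_1 .$$

Let $\tau'$ be the exit time from $U$, and suppose that all steps $t<\tau'$ are shorter than $\epsilon_2$. Let $t_0-1$ be the last visit to $F$ before $\tau'$. Then $\theta_{t_0}\in F'$, $s_{t_0}<\epsilon_2$, and $\alpha(\theta_t)<\bar\alpha$ on $[t_0,\tau')$. Let $t_1\le\tau'$ be maximal such that $[t_0,t_1)$ has slow time at most $T$.

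Outside $\mathcal B_{t_0}$, Lemma 2 and Gronwall's inequality place $\theta_{t_1}$ within $\epsilon_1$ of the flow from $\theta_{t_0}$, evaluated at that slow time. So $\theta_{t_1}\in U$ and $t_1<\tau'$. The slow time then exceeds $T-1$, which forces $\theta_{t_1}\in F$. This contradicts the choice of $t_0$.

Exit therefore requires either a step of length at least $\epsilon_2$ or one of the events $\mathcal B_{t_0}$. By (5), (A3) and Lemma 2,
$$\mathbb P(\tau\le n)\le n\bigl(2e^{-c\mu^{-q}}+e^{-(A-o(1))\mu^{-\nu}}\bigr).$$
Hence $\log\mathbb E\tau\ge c\mu^{-\nu}$. Let $\nu\uparrow\min\{q,m_*\}$. ∎

## V. Examples

### A. Gaussian Noise

Let $g_t=\nabla f(\theta_t)+\mathcal N(0,\sigma^2\mathrm{Id})$ and $\delta=\mu^2$. Then (A3) and (A4) hold with $q=2$ and $I=|z|^2/(2\sigma^2)$. For a constant order and a basin as in Corollary 1,
$$\log\mathbb E\tau\sim\frac{K_{\alpha,2}\,\Gamma(2-\alpha)^2}{2\sigma^2}\cdot\frac{w^{2\alpha}}{\mu^2}\quad(\alpha<1/2),\qquad\qquad \log\mathbb E\tau\asymp\frac{\Delta}{\mu^{1/\alpha}}\quad(\alpha\ge1/2).$$
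Replacing $f$ by $\lambda f$ with small $\lambda>0$ leaves the first rate unchanged and reduces the second by a factor of order $\lambda$. Compared with a narrow basin, a wider and sufficiently shallow one holds the iterates exponentially longer below the critical order. At or above that order, the ranking is reversed.

Now take $\alpha<1/2$ and $\kappa\ge1/\alpha$, so that $\eta=\mu^{1/\alpha}$. By Proposition 2, FOSGD has the stationarity guarantee of SGD with step $\eta$. By Theorem 1, its value of $\log\mathbb E\tau$ is of order $\eta^{-2\alpha}$, whereas that of SGD is of order $\eta^{-1}$.

Finally, use the 2SED order with values in $[1/2,1)$ and $\delta=\mu^2$. The Gaussian covariance may be any continuous positive definite function of $\theta$. For a basin as in Theorem 3,
$$\log\mathbb E\tau=\mu^{-1/(\alpha_0-\beta d_*/d_{\max})+o(1)},\qquad d_*=\sup_{U\text{ a trap}}\ \min_{\partial U}d_\zeta .$$
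For an interval $D=(a,b)$, the value $d_*$ is the smaller of $\max_{[a,\theta^*]}d_\zeta$ and $\max_{[\theta^*,b]}d_\zeta$. For every $\beta>0$ and small enough $\mu$, the basin with the larger $d_*$ holds the iterates longer, whatever the depths. In this regime the rule favors minima enclosed by high effective dimension.

### B. Least-Squares Noise

The system-identification experiment of [1] uses a squared loss. Consider its version with independent samples, with regressor $\phi\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and independent error $\xi\sim\mathcal N(0,\sigma^2)$. Let $D$ be a ball around $\theta^*$, and modify $f$ away from $\overline D$ so that (A1) holds.

Write $x=\theta-\theta^*$. The gradient is $g=r\phi$, where $r=\phi^\top x-\xi$. The pair $(\phi,r)$ has density proportional to $e^{-Q}$, with
$$Q(\phi,r)=\tfrac12\phi^\top\Sigma^{-1}\phi+\frac{(r-\phi^\top x)^2}{2\sigma^2}.$$
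Minimizing $Q$ subject to $r\phi=z$ gives
$$I(\theta,z)=\sigma^{-2}\Bigl(\sqrt{\sigma^2z^\top\Sigma^{-1}z+(z^\top x)^2}-z^\top x\Bigr).$$

The first condition in (2) follows from $I(\theta,g)\le Q$. For the second, write $\pi(\theta,z)=c\int|r|^{-d}e^{-Q(z/r,r)}\,dr$, and let $r_0\asymp|z|^{1/2}$ be the positive minimizer. On $[r_0+1,r_0+2]$ we have $Q\le I+C(1+r_0)$, which gives the required lower bound.

Thus $q=1$. Since $m>1$ always, every fractional order is in the burst phase for this model, including the value $0.98$ used in [1]. Theorem 1 gives $\log\mathbb E\tau\sim V/\mu$.

## VI. Conclusion and Future Work

The fractional order determines how FOSGD leaves a minimum. When $q\alpha<1$ and $\kappa(1-\alpha)>q-1$, feedback between consecutive steps turns light-tailed noise into bursts, and the exit rate does not depend on depth. Otherwise, under (A4), depth governs the exit time. With a 2SED order above the critical value, the enclosing effective dimension takes precedence over both depth and width.

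These results are asymptotic. They concern one layer, a constant learning rate, an offset that vanishes with it, and an order determined by the current iterate. The exact constant in Theorem 2 remains open. So do the cases of dependent autoregressive data and of Fisher matrices estimated from past gradients.
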